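# On the information needed for egalitarian cost sharing with level structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the egalitarian values for games with level structures can be improved while using few coalition worths. We consider costs that are sums of facility costs. A value is *α-equitable* if nobody pays more than α times what he or she would pay if each facility were divided equally, level by level, among its users.

On binary level structures with $n$ players, a value that satisfies efficiency, additivity and symmetry among unions on each level, and uses $n^{1+o(1)}$ worths, must have $\alpha\ge n^{1-o(1)}$. The equal surplus division value of Hu and Li attains $\alpha=(n+2)/4$, so it is essentially optimal.

When symmetry is strengthened to desirability, we determine the number of worths needed for any fixed $\alpha>1$ on all level structures with bounded branching, up to a power of its logarithm. On binary structures it is $n^{\log_2 3+o(1)}$, against $n^{2+o(1)}$ for $\alpha=1$.

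## 1 Introduction

Agents who pay for a common facility often agree to split its cost equally among those who use it. When there are many facilities with different users, the only figures available may be the totals that given groups would be charged. Each figure has to be requested or computed, so it matters how many of them a sharing rule needs.

Cooperative game theory offers two kinds of rules for agents organized in nested groups, or unions. The value of Winter (1989), which extends that of Owen (1977), splits each facility equally among its users, level by level. Besner (2022) studies the coalitions that are relevant for it and obtains exact algorithms that are polynomial under conditions on the hierarchy. The second kind of rule uses only the worths of the unions. Building on Alonso-Meijide et al. (2020) and Hu and Li (2021), Alonso-Meijide et al. (2024) characterize four such values, LED, LESD$^1$, LESD$^2$ and LESD$^3$, and point to this economy as one of their advantages. The first three share with the Winter value the properties of efficiency, additivity and symmetry among unions on each level.

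Approximation from few worths has been studied mostly without levels. Liben-Nowell et al. (2012) give a randomized approximation scheme for the Shapley value of convex games. Balkanski et al. (2017) show that, for the cost functions considered here, polynomially many uniformly random coalitions do not determine the Shapley value within a constant factor. Kotsiopoulos et al. (2023) analyse Monte Carlo estimates of values with a coalition structure. We know of no earlier lower bound relating the number of worths to the accuracy attainable under the three properties above.

In this paper we provide such bounds. The main one assumes efficiency, additivity and desirability, the order version of symmetry, which LED, LESD$^1$, LESD$^2$ and the Winter value all satisfy. For fixed $\alpha>1$ and bounded branching, the least number of worths used by an α-equitable value with these properties lies between constant multiples of $\Lambda/\log\Lambda$ and $\Lambda\log^3\Lambda$, where

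$$\Lambda=\sum_{P:\ d(P)\ge 2}\ \prod_{Q\text{ above }P}\frac{d(Q)+1}{2}$$

and $d(P)$ is the number of direct subordinates of the union $P$.

With symmetry in place of desirability, we prove two bounds for binary structures. A constant α requires $n^{\log_2(8/3)-o(1)}$ worths, and $n^{1+o(1)}$ worths cannot improve on the factor of LESD$^2$ by more than $n^{o(1)}$. Finally, under desirability, a superlinear bound holds on these structures even if we only limit what coalitions pay relative to their stand-alone costs.

Section 2 presents the problem through an example and Section 3 sets up the model. Section 4 proves the lower bounds, and Section 5 constructs a value that nearly attains the main one. Section 6 lists what remains open.

## 2 An example

Alonso-Meijide et al. (2024) consider five owners who share a parking area. One lift serves owners 1 and 2, who live on different floors. Another serves owner 3 on the first floor and owners 4 and 5 on the second. The maintenance fee can be written as a sum of facility costs, where a group pays for a facility if at least one of its members uses it:

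- 50 euros for a facility used by everybody;
- 54 euros for each lift, with users $\{1,2\}$ and $\{3,4,5\}$;
- 4 euros for reaching each second floor, with users $\{2\}$ and $\{4,5\}$;
- 10 euros for each individual parking place.

Suppose that each cost is divided equally among the lifts that have users of that facility, then among the floors that have users, and then among the users. The result is $(49.5,\,53.5,\,49.5,\,31.75,\,31.75)$, which is exactly the LESD$^2$-value.

The agreement occurs because every facility serves a union. Let us add a charging point that costs 80 euros and is used by owners 1, 3 and 4. Table 1 shows how the extra cost is shared.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Equal division among users, by levels | 40 | 0 | 20 | 20 | 0 |
| LED and LESD$^1$ | 20 | 20 | 20 | 10 | 10 |
| LESD$^2$ | 60 | −20 | 20 | 50 | −30 |
| LESD$^3$ | 40 | −40 | 40 | 60 | −20 |

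*Table 1: Shares of the charging point*

LED and LESD$^1$ charge owners who do not use the facility. The other two values charge owner 4, respectively, 2.5 and 3 times the share in the first row. We want to know how much more information it takes to avoid such discrepancies.

## 3 Facility games with level structures

Fix a set $N$ of $n\ge2$ players. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Fix also a level structure $\mathcal L=\{\mathcal C_0,\dots,\mathcal C_{k+1}\}$. This is a sequence of partitions of $N$, each refining the next, that goes from the singletons to $\{N\}$. The members of $\mathcal C_l$ are the unions of level $l$, and a union is always considered together with its level.

The direct subordinates of $P\in\mathcal C_{l+1}$ are the unions of level $l$ contained in $P$. They form the set $\lfloor P\rfloor$, and we write $d(P)=|\lfloor P\rfloor|$. The *branching* of $\mathcal L$ is the largest $d(P)$, and $\mathcal S$ is the set of unions with $d(P)\ge2$. The *binary structure* of height $h=k+1$ has $d(P)=2$ throughout, so that $n=2^h$.

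A value $g$ assigns to each game a vector $g(v)\in\mathbb R^N$. We write $g_S(v)=\sum_{i\in S}g_i(v)$. For distinct direct subordinates $C,C'\in\mathcal C_l$ of one union, let $\mathcal U(C,C')$ be the family of coalitions, the empty one included, that are composed of members of $\mathcal C_l\setminus\{C,C'\}$.

The first three properties below are those of Alonso-Meijide et al. (2024). The fourth applies the desirability relation of Maschler and Peleg (1966) on each level, and it implies the third.

**Efficiency.** $g_N(v)=v(N)$ for every $v$.

**Additivity.** $g(v+v')=g(v)+g(v')$ for all $v,v'$.

**Symmetry among unions on each level.** If $C,C'$ are direct subordinates of one union and $v(U\cup C)=v(U\cup C')$ for all $U\in\mathcal U(C,C')$, then $g_C(v)=g_{C'}(v)$.

**Desirability among unions on each level.** If $C,C'$ are direct subordinates of one union and $v(U\cup C)\ge v(U\cup C')$ for all $U\in\mathcal U(C,C')$, then $g_C(v)\ge g_{C'}(v)$.

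We abbreviate the last two to *symmetry* and *desirability*. For LED, LESD$^1$ and LESD$^2$, the difference $g_C(v)-g_{C'}(v)$ is either $0$ or $v(C)-v(C')$, so these values satisfy desirability.

Next we measure information. Let $e_S^a$ be the game with worth $a$ at the non-empty coalition $S$ and zero elsewhere, and let $e_S=e_S^1$.

**Definition 3.1.** An additive value $g$ *reads* $S$ if $g(e_S^a)\ne0$ for some $a$. We denote by $q(g)$ the number of coalitions that $g$ reads.

Since $g(v)=\sum_S g(e_S^{v(S)})$, the worths of these coalitions determine $g(v)$. Conversely, any exact procedure for computing $g$, adaptive or not, must inspect all of them.

For non-empty $T\subseteq N$, let $c_T(S)=1$ if $S\cap T\neq\emptyset$, and $c_T(S)=0$ otherwise. A *facility game*, also called a coverage function, is a non-negative combination of the games $c_T$.

The Winter value $W$ gives each player his or her expected marginal contribution when the direct subordinates of every union are ordered independently and uniformly at random. If $m_T(P)$ denotes the number of direct subordinates of $P$ that meet $T$, then

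$$W_i(c_T)=\frac1{\prod_{l=1}^{k+1}m_T(C_l(i))}\quad(i\in T),\qquad W_i(c_T)=0\quad(i\notin T),$$

where $C_l(i)$ is the union of level $l$ containing $i$. Thus $W$ applies the LED formula to the users of each facility, as in the first row of Table 1.

**Definition 3.2.** For $\alpha\ge1$, a value $g$ is *α-equitable* if $g_i(c)\le\alpha W_i(c)$ for every facility game $c$ and every $i\in N$.

Only overcharging is restricted, and negative charges are allowed.

We end this section with some notation. The *superiors* of a union $P$ are the unions of higher levels that contain it, and $b(P)$ is the number of them in $\mathcal S$. For a superior $Q$, let $\mathcal N_Q(P)$ consist of the $d(Q)-1$ direct subordinates of $Q$ that do not contain $P$. The members of $\mathcal N(P)=\bigcup_Q\mathcal N_Q(P)$ are the *neighbours* of $P$, and they partition $N\setminus P$.

For $R\subseteq\mathcal N(P)$ put $r_Q=|R\cap\mathcal N_Q(P)|$. With products taken over the superiors of $P$, define

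$$w_P(R)=\prod_Q\frac1{d(Q)-r_Q},\qquad \mu_P(R)=\prod_Q\frac1{d(Q)\binom{d(Q)-1}{r_Q}},\qquad \lambda(P)=\prod_Q\frac{d(Q)+1}2,$$

and let $\Lambda=\sum_{P\in\mathcal S}\lambda(P)$. The function $w_P$ is increasing. If $T$ meets $P$ and $Z$ is the set of neighbours of $P$ that miss $T$, then $W_P(c_T)=w_P(Z)$.

In the random order above, $\mu_P(R)$ is the probability that $R$ is the set of neighbours preceding $P$, and $w_P(Z)$ is the probability that this set is contained in $Z$. Under $\mu_P$ the numbers $r_Q$ are independent and uniform on $\{0,\dots,d(Q)-1\}$. Hence

$$\sum_{R\subseteq Z}\mu_P(R)=w_P(Z),\qquad\qquad \sum_{R\subseteq\mathcal N(P)}\frac{\mu_P(R)}{w_P(R)}=\lambda(P).\tag{1}$$

## 4 Lower bounds

For each $P\in\mathcal S$ fix two distinct direct subordinates $C_P$ and $C'_P$, and write $\mathcal U_P=\mathcal U(C_P,C'_P)$.

The first lemma says that a value compares these two unions by exchanging one for the other in certain coalitions. This is the usual coefficient argument for linear values (see Weber, 1988). The lemma also says that few worths allow few comparisons. For this we use the edge-isoperimetric inequality: a subgraph of a hypercube with $m$ vertices has at most $\frac m2\log_2m$ edges (see Hart, 1976).

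**Lemma 4.1.** *Let $g$ satisfy additivity and symmetry, and let $q=q(g)$. There are real numbers $\gamma_P(U)$ such that, for all $P\in\mathcal S$ and all integer-valued games $v$,*

$$g_{C_P}(v)-g_{C'_P}(v)=\sum_{U\in\mathcal U_P}\gamma_P(U)\,\big[v(U\cup C_P)-v(U\cup C'_P)\big].$$

*At most $\frac q2\log_2q$ of these numbers are non-zero. If $g$ satisfies desirability, all of them are non-negative.*

*Proof.* Fix $P$, omit it from $C_P$ and $C'_P$, and let $\Delta=g_C-g_{C'}$. By additivity, $\Delta(v)=\sum_Sv(S)\Delta(e_S)$ for integer-valued $v$.

Symmetry gives $\Delta(e_S)=0$ unless $S$ is $U\cup C$ or $U\cup C'$ for some $U\in\mathcal U_P$. It also gives $\Delta(e_{U\cup C}+e_{U\cup C'})=0$. The formula follows with $\gamma_P(U)=\Delta(e_{U\cup C})$, and desirability makes this number non-negative.

If $\gamma_P(U)\neq0$, then $g$ reads both $U\cup C_P$ and $U\cup C'_P$. Join these two coalitions by an edge. If $P$ has level $l+1$, both endpoints are composed of unions of level $l$. Neither is composed of unions of any higher level, because each separates $C_P$ from $C'_P$. So each endpoint determines $l$. The edge then determines $P$ and $U$, through the symmetric difference and the intersection of its endpoints.

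In particular, all edges of a connected component have the same $l$. The sets $C_P\cup C'_P$ with $P$ of level $l+1$ are pairwise disjoint. After fixing a vertex $S_0$ of the component, we can therefore write each of its vertices uniquely as $S_0\,\triangle\bigcup_{P\in X}(C_P\cup C'_P)$. For adjacent vertices the sets $X$ differ in one element.

Each component is thus a subgraph of a hypercube. Adding the isoperimetric bounds of the components gives at most $\frac q2\log_2q$ edges. $\square$

For $R,Z\subseteq\mathcal N(P)$, let $\beta_P(R)$ be the sum of $\gamma_P(U)$ over those $U\in\mathcal U_P$ that meet the neighbours in $R$ and no others, and let

$$f_P(Z)=\sum_{R\subseteq Z}\beta_P(R).$$

Let $s(P)$ be the number of sets $R$ with $\beta_P(R)\ne0$. Lemma 4.1 gives

$$q\log_2q\ \ge\ 2\sum_{P\in\mathcal S}s(P).\tag{2}$$

It also shows that, whenever $T$ meets $C_P$ and misses $C'_P$,

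$$g_{C_P}(c_T)-g_{C'_P}(c_T)=\sum_{U\in\mathcal U_P:\ U\cap T=\emptyset}\gamma_P(U).\tag{3}$$

The next lemma shows that equitability forces $f_P$ to approximate $w_P$.

**Lemma 4.2.** *Let $g$ satisfy efficiency, additivity and symmetry.*

*(a) If $g_i(c_T)\le0$ whenever $i\notin T$, then $f_P\ge w_P$ for all $P\in\mathcal S$.*

*(b) If $g$ is α-equitable, then $w_P\le f_P\le(2\alpha-1)w_P$ for all $P\in\mathcal S$.*

*Proof.* Fix $P$ and $Z\subseteq\mathcal N(P)$, and write $w=w_P(Z)$. Let $T$ be composed of $C_P$ and all the neighbours outside $Z$. All payoffs below refer to $c_T$. By (3), $f_P(Z)=g_{C_P}-g_{C'_P}$.

(a) Let $Q$ be a union of positive level that meets $T$. By symmetry, its direct subordinates that meet $T$ pay equal amounts. The others pay at most zero. So each of the former pays at least $g_Q/m_T(Q)$.

Descending from $g_N=1$, we get $g_B\ge W_B$ for every union $B$ that meets $T$. In particular $g_P\ge w$ and $g_{C_P}\ge w$. Since $g_{C'_P}\le0$, we have $f_P(Z)\ge w$.

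(b) An α-equitable value satisfies the hypothesis of (a), and also $g_{C_P}\le\alpha w$. All direct subordinates of $P$ other than $C_P$ pay at most zero. Hence $g_{C'_P}\ge g_P-g_{C_P}\ge(1-\alpha)w$, and $f_P(Z)\le(2\alpha-1)w$. $\square$

We can now prove the main lower bound, which holds on every level structure.

**Theorem 4.3.** *If $g$ is α-equitable and satisfies efficiency, additivity and desirability, then $q=q(g)$ satisfies*

$$q\log_2q\ \ge\ \frac{2\Lambda}{2\alpha-1}.$$

*Proof.* Fix $P\in\mathcal S$. The coefficients $\beta_P$ are non-negative, so Lemma 4.2 gives $\beta_P(R)\le f_P(R)\le(2\alpha-1)w_P(R)$. Therefore

$$\sum_R\frac{\beta_P(R)}{w_P(R)}\le(2\alpha-1)\,s(P).$$

Let $\mathcal Y$ be the family of sets $Y\subseteq\mathcal N(P)$ with at most one member in each $\mathcal N_Q(P)$. The number of such sets disjoint from $R$ is $\prod_Q(d(Q)-r_Q)=1/w_P(R)$. Moreover, $w_P(\mathcal N(P)\setminus Y)=2^{-|Y|}$ for $Y\in\mathcal Y$. Exchanging the sums and using $f_P\ge w_P$, we obtain

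$$\sum_R\frac{\beta_P(R)}{w_P(R)}=\sum_{Y\in\mathcal Y}f_P(\mathcal N(P)\setminus Y)\ \ge\ \sum_{Y\in\mathcal Y}2^{-|Y|}=\prod_Q\Big(1+\frac{d(Q)-1}2\Big)=\lambda(P).$$

Thus $s(P)\ge\lambda(P)/(2\alpha-1)$, and (2) completes the proof. $\square$

Under symmetry alone the coefficients may be negative. A bound of the same form still holds, with $4/3$ in place of each factor $(d(Q)+1)/2$ with $Q\in\mathcal S$.

**Theorem 4.4.** *If $g$ is α-equitable and satisfies efficiency, additivity and symmetry, then $q=q(g)$ satisfies*

$$q\log_2q\ \ge\ \frac2{2\alpha-1}\sum_{P\in\mathcal S}\Big(\frac43\Big)^{b(P)}.$$

*If $\alpha=1$, then also $q\log_2q\ge2\sum_{P\in\mathcal S}2^{|\mathcal N(P)|}$.*

*Proof.* Fix $P\in\mathcal S$ and let $b=b(P)$. Let $A$ consist of one member of each non-empty $\mathcal N_Q(P)$, so that $|A|=b$. For $X,Y\subseteq A$ put

$$a(Y)=2^b\sum_{R:\ R\cap A=Y}\beta_P(R),\qquad F(X)=\sum_{Y\subseteq X}a(Y)=2^bf_P\big(X\cup(\mathcal N(P)\setminus A)\big).$$

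At most $s(P)$ of the numbers $a(Y)$ are non-zero. Lemma 4.2 gives $2^{|X|}\le F(X)\le(2\alpha-1)2^{|X|}$. By Möbius inversion, $|a(Y)|\le\sum_{X\subseteq Y}F(X)$. Consequently

$$F(X)\ge2^{|X|},\qquad |a(Y)|\le(2\alpha-1)3^{|Y|}.\tag{4}$$

Let $X$ contain each member of $A$ independently with probability $1/3$. Then

$$(4/3)^b=\mathbb E\,2^{|X|}\le\mathbb E\,F(X)=\sum_Ya(Y)3^{-|Y|}\le(2\alpha-1)s(P),$$

and the first bound follows from (2).

If $\alpha=1$, then $f_P=w_P$. By (1) and Möbius inversion, $\beta_P=\mu_P>0$. Hence $s(P)=2^{|\mathcal N(P)|}$, and (2) gives the second bound. $\square$

On the binary structure there are $2^j$ unions in $\mathcal S$ with $b(P)=j$, for $0\le j<h$. So a constant α requires $n^{\log_2(8/3)-o(1)}$ worths, where $\log_2(8/3)\approx1.415$.

The next result concerns values that read about as little as the egalitarian ones. Among them, LESD$^2$ is close to the best possible.

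**Theorem 4.5.** *Consider the binary structure with $n=2^h$ players.*

*(a) LESD$^2$ reads at most $2n-1$ coalitions, and the least α for which it is α-equitable is $(n+2)/4$.*

*(b) Let $g$ be α-equitable and satisfy efficiency, additivity and symmetry, and put $M=q(g)\log_2q(g)/n$. Then $M\ge1$ and*

$$\alpha\ \ge\ \frac{n}{4M\cdot12^{\sqrt{h\ln(4M)}}}.$$

*In particular, $q(g)\le n^{1+o(1)}$ implies $\alpha\ge n^{1-o(1)}$.*

*Proof.* (a) The totals $t$ that LESD$^2$ assigns to the unions are given by $t(N)=v(N)$ and, when $\lfloor P\rfloor=\{C,C'\}$, by

$$t(C)=\tfrac12\big(t(P)+v(C)-v(C')\big).$$

So only unions are read. For $v=c_T$, induction shows that $t\le1$ on all unions and $t\le0$ on those that miss $T$.

Take $i\in T$, with $W_i(c_T)=2^{-m}$, and consider the ratio of the payment of $i$ to $W_i(c_T)$.

- If $m=h$, every step from $N$ to $\{i\}$ halves the total, and the ratio is 1.
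- If $m\le h-2$, the ratio is at most $2^m\le n/4$.
- If $m=h-1$, exactly one step is $t\mapsto(t+1)/2$. If $j\le h-1$ halvings precede it, the ratio is $(2^j+1)/2\le(n+2)/4$.

Equality holds when $T$ omits only the other member of $C_1(i)$. Linearity extends the bound to all facility games.

(b) There are $n/2$ unions of level 1, and $f_P>0$ for each of them. By (2), one of them satisfies $1\le s(P)\le M$. For this $P$ we use the notation of the previous proof, with $b=h-1$. We apply a random restriction, a standard device for removing large monomials from a sparse polynomial.

Let $\tau=\sqrt{h\ln(4M)}$. If $\tau\ge h$ the claim is trivial. Otherwise, form $X$ by deleting each member of $A$ independently with probability $\tau/h$.

A fixed $Y$ with $|Y|\ge\tau$ is contained in $X$ with probability at most $e^{-\tau^2/h}=1/(4M)$. So, with probability at least $3/4$, every $Y\subseteq X$ with $a(Y)\ne0$ has $|Y|<\tau$. By Markov's inequality, $|X|\ge b-2\tau$ with probability at least $1/2$.

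Some $X$ has both properties. For it, (4) gives

$$2^{h-1-2\tau}\le F(X)\le 2\alpha M\,3^\tau,$$

which is the stated bound. $\square$

One may prefer not to take the Winter value as a benchmark. Since $W_S(c)\le c(S)$ for facility games, the following requirement is weaker than α-equitability.

**α-stand-alone test.** $g_S(c)\le\alpha\,c(S)$ for every facility game $c$ and every $S\subseteq N$.

It still requires a superlinear number of worths, with exponent $\log_2(5/2)\approx1.322$.

**Theorem 4.6.** *For every $\delta>0$ there is $\eta>0$ such that the following holds on all sufficiently large binary structures. If $g$ satisfies efficiency, additivity, desirability and the $n^\eta$-stand-alone test, then $q(g)\ge n^{\log_2(5/2)-\delta}$.*

*Proof.* Put $\theta=\min\{\delta/4,1/10\}$, $\sigma=1/5-\theta$, $x=\sigma/(1-\sigma)<1/4$ and

$$\kappa=\frac45(1+x)(4x)^{-\sigma}=\Big(\frac1{5\sigma}\Big)^{\sigma}\Big(\frac4{5(1-\sigma)}\Big)^{1-\sigma}.$$

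The weighted inequality of arithmetic and geometric means gives $\kappa<1$. Choose $\eta>0$ with $2^\eta\kappa<1$, and let $\alpha=n^\eta$ and $b=h-1$.

In this proof $P$ ranges over the $2^b$ unions of level 1. Each has one neighbour on each of the levels $1,\dots,b$, so we identify $\mathcal N(P)$ with $\{1,\dots,b\}$. The test gives $g_i(c_T)\le0$ for $i\notin T$. By Lemma 4.2(a),

$$2^{b-|Z|}f_P(Z)\ge1\quad\text{for all }P\text{ and }Z.\tag{5}$$

We first bound $f_P$ from above on average. Fix $Z$ and select unions downwards, starting from $N$. From each selected union of level $j+1\ge2$, select both direct subordinates if $j\notin Z$, and one of them uniformly at random if $j\in Z$. Each $P$ is selected with probability $2^{-|Z|}$. Let $T$ be the union of the singletons $C_P$ over the selected $P$.

If $P$ is selected, its neighbours in $Z$ miss $T$. Since $\gamma_P\ge0$, formula (3) yields

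$$\sum_{P\text{ selected}}f_P(Z)\le\sum_{P\text{ selected}}\big(g_{C_P}(c_T)-g_{C'_P}(c_T)\big)\le g_T(c_T)-g_{N\setminus T}(c_T)\le2\alpha.$$

Taking expectations, $\sum_Pf_P(Z)\le2\alpha\,2^{|Z|}$. Averaging over a set $Z$ that contains each index independently with probability $x$, we get

$$\sum_P\sum_R\beta_P(R)x^{|R|}\le2\alpha(1+x)^b.\tag{6}$$

Now choose $P$ uniformly and, independently, let $Z$ contain each index independently with probability $2/5$. For every $R$,

$$\mathbb E\big[2^{-|Z|}\mathbf 1_{R\subseteq Z}\big]=(4/5)^b4^{-|R|}.\tag{7}$$

Call $R$ *small* if $|R|\le\sigma b$, and *large* otherwise. A small $R$ satisfies $4^{-|R|}\le x^{|R|}(4x)^{-\sigma b}$. By (6) and (7),

$$\mathbb E\Big[2^{b-|Z|}\sum_{\text{small }R\subseteq Z}\beta_P(R)\Big]\le2\alpha\kappa^b,$$

which tends to zero as $h$ grows. By (5) and Markov's inequality, with probability tending to one $Z$ contains a large $R$ with $\beta_P(R)>0$. Also $|Z|\le(2/5+\theta)b$ with probability tending to one.

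For a fixed large $R$, (7) shows that the event "$R\subseteq Z$ and $|Z|\le(2/5+\theta)b$" has probability at most $2^{3\theta b}(4/5)^b$. For large $h$, the union bound therefore gives

$$2^{-b}\sum_Ps(P)\,2^{3\theta b}(4/5)^b\ge\frac12.$$

By (2), $q\log_2q\ge(5/2)^b2^{-3\theta b}$. Since $3\theta<\delta$, the result follows. $\square$

## 5 A value that nearly attains the bound

Let $D$ be the branching of $\mathcal L$ and let $H=\max_{i\in N}b(\{i\})$. We will replace each $\mu_P$ by weights with small support. Each set $R$ is sampled with probability proportional to its largest relative contribution to the sums $w_P(Z)$ in (1). This is the sensitivity sampling of Langberg and Schulman (2010), used for set functions by Rafiey and Yoshida (2022). By (1), these contributions add up to $\lambda(P)$, the quantity that appears in Theorem 4.3.

We use the following Chernoff bound (Dubhashi and Panconesi, 2009, Theorem 1.1). If $X$ is a sum of independent $[0,1]$-valued variables, $\mathbb EX=K$ and $0<\delta<1$, then $\Pr(|X-K|>\delta K)\le2e^{-\delta^2K/3}$.

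**Theorem 5.1.** *For every level structure and every $0<\varepsilon\le1$, there is a $(1+\varepsilon)$-equitable value $g$ that satisfies efficiency, additivity and desirability, with*

$$q(g)\le225\cdot2^D\,H^2(DH+1)\,\Lambda/\varepsilon^2.$$

*Proof.* Put $\delta=\varepsilon/(5H)$, $\rho=(1+\delta)/(1-\delta)$ and $K=3(DH+1)/\delta^2$. Then $\rho\le1+\varepsilon/(2H)$, so $\rho^H\le e^{\varepsilon/2}\le1+\varepsilon$.

*The weights.* Fix $P\in\mathcal S$. Keep each $R\subseteq\mathcal N(P)$ independently with probability

$$p_R=\min\{1,\ K\mu_P(R)/w_P(R)\}.$$

Let $\nu(R)=\mu_P(R)/p_R$ if $R$ is kept, and $\nu(R)=0$ otherwise.

For fixed $Z$, the variable $X=K\sum_{R\subseteq Z}\nu(R)/w_P(Z)$ has mean $K$ by (1). A term with $p_R<1$ equals $0$ or $w_P(R)/w_P(Z)\le1$. A term with $p_R=1$ is constant and can be split into constants in $[0,1]$. So the Chernoff bound applies.

There are at most $2^{(D-1)H}$ sets $Z$. The probability that $|X-K|>\delta K$ for one of them is at most $2^{(D-1)H+1}e^{-DH-1}\le1/2$. By (1) and Markov's inequality, more than $3K\lambda(P)$ sets are kept with probability at most $1/3$.

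Fix an outcome that avoids both events, and put $\omega_P=\rho^{b(P)}\nu/(1-\delta)$. These weights are non-negative, at most $3K\lambda(P)$ of them are positive, and for all $Z$

$$\rho^{b(P)}w_P(Z)\le\sum_{R\subseteq Z}\omega_P(R)\le\rho^{b(P)+1}w_P(Z).\tag{8}$$

*The value.* For a set $R$ of unions, let $\overline R$ be the coalition they compose. Given $v$ and $P\in\mathcal S$, define a game on $\lfloor P\rfloor$ by

$$v_P(J)=\sum_R\omega_P(R)\big[v(\overline R\cup\overline J)-v(\overline R)\big],\qquad J\subseteq\lfloor P\rfloor.$$

Define totals downwards from $t(N)=v(N)$. A union with a single direct subordinate passes its total on. For $P\in\mathcal S$ and $C\in\lfloor P\rfloor$ let

$$t(C)=\mathrm{Sh}_C(v_P)+\frac{t(P)-v_P(\lfloor P\rfloor)}{d(P)},\tag{9}$$

where $\mathrm{Sh}$ is the Shapley value. Finally, put $g_i(v)=t(\{i\})$. As in LESD$^2$, each direct subordinate receives a base amount and the remainder is divided equally.

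The totals in (9) add up to $t(P)$. Hence $g_B(v)=t(B)$ for every union $B$, and $g$ is efficient. It is also linear.

For $C,C'\in\lfloor P\rfloor$ we have $t(C)-t(C')=\mathrm{Sh}_C(v_P)-\mathrm{Sh}_{C'}(v_P)$. This is a non-negative combination of the differences $v_P(J\cup\{C\})-v_P(J\cup\{C'\})$ with $C,C'\notin J$. Each of these is in turn a non-negative combination of differences $v(U\cup C)-v(U\cup C')$ with $U\in\mathcal U(C,C')$. So $g$ satisfies desirability.

Only coalitions $\overline R\cup\overline J$ with $\omega_P(R)>0$ are read. They include $N$, which arises from the highest union in $\mathcal S$. Their number is at most $2^D\cdot3K\Lambda$, which is the stated bound.

*Equitability.* By linearity it suffices to take $v=c_T$. We prove by downward induction that

$$t(B)\le\rho^{b(B)}W_B(c_T)$$

for every union $B$. This holds for $N$, and it passes unchanged to a single direct subordinate. For $P\in\mathcal S$ and $C\in\lfloor P\rfloor$ we have $b(C)=b(P)+1$, and there are two cases.

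- If $P$ misses $T$, then $v_P=0$ and $t(C)=t(P)/d(P)\le0$.
- If $P$ meets $T$, let $Z$ be the set of its neighbours that miss $T$, and let $\varphi=\sum_{R\subseteq Z}\omega_P(R)$. Then $v_P(J)$ equals $\varphi$ if $\overline J$ meets $T$, and zero otherwise. The induction hypothesis and (8) give $t(P)\le\varphi$, so the remainder in (9) is non-positive. Thus $t(C)\le0$ if $C$ misses $T$. If $C$ meets $T$, then (8) gives $t(C)\le\varphi/m_T(P)\le\rho^{b(P)+1}W_C(c_T)$.

For singletons we obtain $g_i(c_T)\le\rho^HW_i(c_T)\le(1+\varepsilon)W_i(c_T)$. $\square$

The weights depend only on $\mathcal L$ and ε. Once they are chosen, the value is deterministic and the guarantee holds for all facility games at once. By efficiency, it also implies $\sum_i|g_i(c)-W_i(c)|\le2\varepsilon\,c(N)$.

**Corollary 5.2.** *Fix $D$ and $\alpha>1$. On level structures with branching at most $D$, let $q^*$ be the least number of coalitions read by an α-equitable value that satisfies efficiency, additivity and desirability. Then, as $n$ grows,*

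$$q^*=\Omega(\Lambda/\log\Lambda)\qquad\text{and}\qquad q^*=O(\Lambda\log^3\Lambda).$$

*If every union of positive level has $d$ direct subordinates, with $d\ge2$ fixed, then $q^*=n^{1+\log_d((d+1)/2)+o(1)}$. On these structures the corresponding minimum for $\alpha=1$ is $n^{1+(d-1)/\log_2d+o(1)}$.*

*Proof.* Some $P\in\mathcal S$ has $b(P)=H-1$, so $\Lambda\ge(3/2)^{H-1}$. The two bounds now follow from Theorem 4.3 and from Theorem 5.1 with $\varepsilon=\min\{1,\alpha-1\}$. In the regular case, $n=d^h$ and $\Lambda=\sum_{j<h}(d(d+1)/2)^j$.

For $\alpha=1$, the lower bound follows from Theorem 4.4, because $\sum_{P\in\mathcal S}2^{|\mathcal N(P)|}=\sum_{j<h}(d\,2^{d-1})^j$. For the upper bound, take $\omega_P=\mu_P$ in the construction. Then (8) holds with $\rho=1$, and at most $2^d\sum_{P\in\mathcal S}2^{|\mathcal N(P)|}$ coalitions are read. $\square$

Table 2 shows the exponents. For every fixed $d$, any fixed tolerance brings the exponent below 2.

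| $d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $\alpha=1$ | 2 | 2.262 | 2.5 | 3.709 |
| any fixed $\alpha>1$ | 1.585 | 1.631 | 1.661 | 1.740 |

*Table 2: Exponent of $n$ in the least number of worths, under efficiency, additivity and desirability*

## 6 Concluding remarks

On binary structures, the overcharging illustrated in Section 2 cannot be removed by changing the last axiom in the characterizations of Alonso-Meijide et al. (2024). It follows from efficiency, additivity and symmetry as soon as a value reads a nearly linear number of worths. Under desirability and bounded branching, Corollary 5.2 gives the amount of information needed to keep it within a constant factor.

Two exponents for binary structures and constant $\alpha>1$ remain undetermined. With symmetry instead of desirability, the exponent lies between $\log_2(8/3)$ and $\log_23$. With desirability and the stand-alone test instead of equitability, it lies between $\log_2(5/2)$ and $\log_23$.

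Our guarantee in Theorem 5.1 is proved for facility games only, and its bound grows exponentially with $D$. It would be of interest to treat all concave cost games, and to obtain matching bounds when the branching is unbounded.
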